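# The price of separating time-scales under linear function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

TD($\Delta$) (Romoff et al., 2019) learns a value function of horizon $H$ as a sum of heads, one per time-scale, and lowers variance by giving the short-horizon heads short backups. In a table, the resulting bias dies out. We show that under on-policy linear function approximation it can be permanent and large.

Let $A$ be the worst-case ratio of the fixed-point error to the largest misspecification among the time-scales in use. Let $D$ be the tabular learning time, counted in expected updates, and let $N$ be the total weight on sampled rewards, which is the variance coefficient of the original analysis. For every TD($\lambda,\Delta$) schedule with nondecreasing traces and $\lambda_z\le1$, we prove
$$\frac1{2e}\Big(\frac HN\Big)^2\le A^2D\le37\Big(\frac HN\Big)^2 .$$
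At a given $N$, any speed-up therefore multiplies the worst-case squared error by the same factor, up to universal constants. The lower bound also holds for multi-step TD($\Delta$) with nondecreasing backup lengths. Its default doubling schedule has $A=\Theta(H^{\log_2(1+1/e)})$, whereas plain $H$-step TD has $A<1.08$. A related lower bound holds for every fixed-coefficient linear scheme that reads rewards through a single trace.

## 1. Introduction

Long backups make temporal difference (TD) learning fast and keep its fixed point close to the best available approximation. They also sum many noisy rewards. Romoff et al. (2019) proposed to ease this tension by splitting the value function into differences between successive discount factors. Each difference is learned by its own head, which bootstraps from the heads below it and has its own backup length.

Their analysis covers two cases. With linear features, equal traces and equal learning rates, the heads add up to ordinary TD($\lambda$). With a table and unequal backup lengths, the variance term of an error bound shrinks and a transient bias appears. This leaves open the case closest to the intended use, in which backups are unequal and values are approximated. Does the improvement carry over?

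We show that, in the worst case over on-policy linear problems, it carries over only at a price. Take any TD($\lambda,\Delta$) schedule with nondecreasing traces and $\lambda_z\le1$, and compare it with the single-head TD($\lambda$) that has the same variance coefficient. If the separated method learns $S$ times faster in a table, then its worst-case squared approximation factor is $\Theta(S)$ times larger. The constants do not depend on the horizon, the number of heads or their spacing. The upper bound holds on every finite Markov chain, and the lower bound needs two states and one feature.

The effect overturns two familiar properties of TD. With a common $\lambda$ and horizons that double from $1$, raising $\lambda$ from $0$ to $1$ *increases* the approximation factor, from order $\sqrt H$ to order $H/\sqrt{\log H}$. At $\lambda=1$, the same schedule can also overestimate an exactly representable value function by a factor of order $H/\log H$.

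We also find the exact exponent for the default multi-step schedule. Finally, we show that momentum, curricula and other fixed linear couplings of the heads cannot remove the price, as long as rewards enter through one short trace.

## 2. Related work

The closest work is Romoff et al. (2019), whose tabular bound extends that of Kearns and Singh (2000). Humayoo (2024) adapts the decomposition to SARSA. Tang et al. (2021) expand a long-horizon value function around a smaller discount and study the resulting bias and variance in the phased model. We know of no earlier bound, upper or lower, on the linear fixed-point error of TD($\Delta$) for general unequal backups.

For a single head, that error was bounded by Tsitsiklis and Van Roy (1997) and refined by Yu and Bertsekas (2010) and Scherrer (2010). Mou et al. (2023) and Amortila et al. (2023) study when such approximation factors are optimal. Duan and Wainwright (2022) and Daley et al. (2024) treat weighted multi-step returns, for which faster contraction gives a better guarantee on the fixed point. With several heads and a fixed variance coefficient, we find the opposite relation. Rowland et al. (2020) introduced the three-way view of variance, contraction and fixed-point bias that we adopt. Their bias comes from off-policy data, while ours comes from the features.

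A two-head special case regresses the reward on the features and then sums the fitted reward, as successor-feature methods do. With one-step updates this gives the TD(0) solution (Parr et al., 2008; GX-Chen et al., 2022). McLeod et al. (2021) compare the Monte Carlo version with TD(1), including when the reward is misspecified.

Our upper bound uses an adjoint problem, a standard device in Galerkin error analysis. Section 5.4 uses the polynomial method for iterative solvers (see Saad, 2003). Accelerated evaluation on reversible chains appears in Goyal and Grand-Clément (2023).

## 3. Background and notation

A fixed policy in a finite MDP gives a stochastic matrix $P$ and an expected reward $r$. A *problem* consists of $P$, $r$, a stationary distribution $\mu>0$, and a linear space $F$ of functions spanned by the features. Inner products and norms are those of $L^2(\mu)$ unless marked otherwise, so $\|P\|\le1$. We write $\Pi$ for the orthogonal projection onto $F$, and $\Pi^\perp=I-\Pi$. The problem is *tabular* if $\Pi=I$.

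Fix discounts $0\le\gamma_0<\dots<\gamma_Z=\gamma<1$, with horizons $H_z=1/(1-\gamma_z)$ and $H=H_Z$. Let
$$V_z=(I-\gamma_zP)^{-1}r,\qquad W_z=V_z-V_{z-1}.$$
Head $z$ holds an estimate $\hat W_z\in F$, and $\hat V_z=\sum_{y\le z}\hat W_y$. We set $V_{-1}=\hat V_{-1}=0$ and $H_{-1}=0$.

## 4. TD($\Delta$) with linear features

In both variants of Romoff et al. (2019), the expected target of head $z$ has the form
$$G_z=\rho_z(P)\,r+Q_z\big(a_z\hat V_z-b_z\hat V_{z-1}\big).\tag{1}$$
Here $Q_z$ is an average of positive powers of $P$, the power series $\rho_z$ has nonnegative coefficients, and $b_0=0$.

### 4.1 Multi-step TD($\Delta$)

With backup lengths $k_z\ge1$, we have $Q_z=P^{k_z}$, $a_z=\gamma_z^{k_z}$ and $\rho_0(x)=\sum_{i<k_0}\gamma_0^ix^i$. For $z\ge1$,
$$b_z=\gamma_{z-1}^{k_z},\qquad \rho_z(x)=\sum_{1\le i<k_z}(\gamma_z^i-\gamma_{z-1}^i)x^i.$$
We call the schedule *monotone* if $k_0\le\dots\le k_Z$. This is the hypothesis of their Theorem 4.

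### 4.2 TD($\lambda,\Delta$)

Write $\beta_z=\lambda_z\gamma_z$, and call $K_z=1/(1-\beta_z)$ the trace length. Head $0$ runs TD($\lambda_0$). Head $z\ge1$ accumulates, with decay $\beta_z$, the TD errors
$$(\gamma_z-\gamma_{z-1})\hat V_{z-1}(s')+\gamma_z\hat W_z(s')-\hat W_z(s).$$
Taking expectations gives (1) with
$$Q_z=(1-\beta_z)P(I-\beta_zP)^{-1},\qquad a_z=1-\frac{K_z}{H_z},\qquad\rho_0(x)=\frac1{1-\beta_0x},$$
and with $b_z=1-K_z/H_{z-1}$ and $\rho_z=0$ for $z\ge1$.

We call the schedule *monotone* if $K_0\le\dots\le K_Z$ and $0\le\lambda_z\le1$ for all $z$. This includes the capped schedule that Romoff et al. use on Atari. Their uncapped schedule has equal traces and hence the TD($\lambda$) fixed point, which is the case $Z=0$ here.

### 4.3 Variance, learning time and approximation factor

Monotone schedules of either kind satisfy
$$0\le a_z<1,\qquad\text{and for }z\ge1,\qquad b_z<a_z,\quad b_z\le a_{z-1}.\tag{2}$$
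A *sweep* replaces every $\hat W_z$ by $\Pi G_z$ simultaneously. This map is block triangular, with diagonal blocks $a_z\Pi Q_z$ of norm less than one, so it converges to a unique fixed point. That point is also the unique zero of the mean semi-gradient update, for any positive per-head learning rates. From now on, $\hat V_z$ without a time index denotes the fixed point.

The true $W_z$ satisfy (1) with $V$ in place of $\hat V$. The errors $u_z=\hat V_z-V_z$ therefore obey
$$\Pi(I-a_zQ_z)u_z=\Pi(I-b_zQ_z)u_{z-1}.\tag{3}$$

**Variance coefficient.** Write $\sum_z\rho_z(x)=\sum_iw_ix^i$, so that $w_i\in[0,1]$ is the total weight on the reward at lag $i$. Define
$$N=\sum_iw_i\in[1,H],\qquad v=\sum_iw_i^2\le N.$$
For multi-step TD($\Delta$), $N$ is exactly the coefficient of the sampling error in Theorem 4 of Romoff et al., including their variance reduction term. The quantity $v$ is the variance that independent unit-variance reward noise adds to the summed target.

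**Learning time.** Let $\hat V_{Z,t}$ be the estimate after $t$ sweeps from zero. Define $D$ as the worst normalized area under the error curve, over tabular problems with $\|r\|_\infty\le1$:
$$D=\sup\ \frac1H\sum_{t\ge0}\|\hat V_{Z,t}-V_Z\|_\infty .$$
For monotone TD($\lambda,\Delta$), Lemma 1 in the appendix gives
$$N=K_0,\qquad D=\sum_{z=0}^Z\frac{H_z-H_{z-1}}{K_z}.\tag{4}$$

**Approximation factor.** Let $\varepsilon=\max_z\|\Pi^\perp V_z\|$. Over all problems with $\varepsilon>0$, define
$$A=\sup\ \frac{\|\hat V_Z-V_Z\|}{\varepsilon}.$$
Taking the maximum over time-scales in $\varepsilon$ only strengthens our lower bounds. Theorem 4 shows that $\|\Pi^\perp V_Z\|$ alone cannot support an upper bound.

As a baseline, consider a single head. Then $N=(1-a_0)H$, and (3) gives $\|u_0\|^2\le a_0^2\|u_0\|^2+\varepsilon^2$. We recover the classical bounds
$$D=\frac HN,\qquad A^2\le\frac1{1-a_0^2}\le\frac HN.\tag{5}$$
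Plain TD($\lambda$) realizes every $N\in[1,H]$. We therefore call $S=H/(ND)$ the *speed-up* of a schedule.

## 5. Analysis

We first bound the trade-off for all monotone schedules and show that the bound is tight for TD($\lambda,\Delta$). We then treat the default multi-step schedule, the realizable case and more general architectures. All proofs are in Appendix A.

### 5.1 The trade-off for monotone schedules

**Theorem 1.** *Every monotone schedule of multi-step TD($\Delta$) or TD($\lambda,\Delta$) satisfies*
$$A^2D\ge\frac1{2e}\Big(\frac HN\Big)^2\qquad\text{and}\qquad A^2\ge\frac H{4N}.$$
*It also satisfies $A^2D\ge c\,(H/v)^2$ for a universal constant $c>0$. All three bounds hold already over two-state problems with one feature.*

By the second bound and (5), no monotone schedule improves $A$ by more than a factor of two over plain TD($\lambda$) with the same $N$. The first bound says that a faster schedule must do worse. The third shows that the trade-off persists when reward noise is measured by its actual variance.

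**Theorem 2.** *Every monotone schedule of TD($\lambda,\Delta$) satisfies, on every problem,*
$$\|\hat V_Z-\Pi V_Z\|\le\frac{6H}{N\sqrt D}\,\varepsilon .$$
*Consequently $A^2D\le37(H/N)^2$.*

Together, the two theorems give
$$\frac S{2e}\cdot\frac HN\le A^2\le37S\cdot\frac HN$$
for every monotone TD($\lambda,\Delta$) schedule. Up to constants, the number of heads, their discounts and their traces affect $A$ only through $H$ and the two numbers in (4).

The main difficulty in Theorem 2 is to obtain $\sqrt D$ with no loss in the number of heads. Head $z$ can multiply the error it inherits by $H_z/H_{z-1}$, so multiplying operator norms is too crude. The proof shows that a direction amplified by many heads must be nearly invariant under $P^*$, and that little error can enter such a direction.

### 5.2 Analysis for doubling $k_z$ values

Multi-step schedules can lie far above the bound of Theorem 1. The default schedule of Romoff et al. does.

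**Theorem 3.** *Let $H_z=k_z=2^z$ for $0\le z\le Z$, with $Z\ge1$. Then multi-step TD($\Delta$) has $N\ge H/8$ and*
$$A=\Theta\big(H^{\log_2(1+1/e)}\big),\qquad\log_2(1+1/e)=0.4519\ldots$$

The natural comparator is plain $H$-step TD, which has $N\le H$ and, by (5), $A\le(1-e^{-2})^{-1/2}<1.08$. The schedule thus saves at most a constant factor in $N$ and loses a power of $H$ in $A$.

Every head of this schedule contracts by $1/e$ or better. Even so, each can multiply the error from below by about $(1-e^{-2})/(1-e^{-1})=1+1/e$, and this happens $\log_2H$ times.

### 5.3 Equivalence settings and realizability

Theorem 1 of Romoff et al. shows that equal traces suffice to recover TD($\lambda$). Among monotone schedules they are also necessary, even for recovering a value function that the features represent exactly.

**Theorem 4.** *For every monotone schedule of either kind, there is a two-state problem with $0\ne V_Z\in F$ on which $\hat V_Z=\theta V_Z$ with $\theta\ge S/4$. For TD($\lambda,\Delta$), moreover, $\theta>1$ unless $K_0=\dots=K_Z$.*

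### 5.4 Other ways to combine the heads

Fix $\beta\in[0,\gamma]$ and let $N=1/(1-\beta)$. In each of $T$ sweeps, a *linear scheme* produces finitely many functions of the form
$$\Pi\Big[c\,(I-\beta P)^{-1}r+\sum_j\psi_j(P)g_j\Big].$$
The $g_j$ are functions from earlier sweeps, $c$ is real, and the $\psi_j$ are absolutely summable power series. The output $\hat V$ is a linear combination of the functions produced. Coefficients may vary with the sweep and the head, but may not depend on the problem. The scheme is *nonnegative* if all its coefficients are nonnegative.

This class contains $T$ sweeps of TD($\lambda,\Delta$) with $\beta_0=\beta$. It also allows per-head step sizes, momentum, feedback from long horizons to short ones, and heads added during training.

**Theorem 5.** *Suppose a linear scheme with $T$ sweeps outputs at least $H/2$ on the one-state tabular problem with reward $1$. Then there is a reversible two-state problem, whose value function $V$ is the same at every discount, on which*
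$$\frac{\|\hat V-V\|^2}{\|\Pi^\perp V\|^2}\ge\frac{(H/N)^2}{16\,T^2}.$$
*For nonnegative schemes, the same holds with $8eT$ in place of $16T^2$.*

A linear scheme that learns in polylogarithmically many sweeps must therefore lose a factor of nearly $H/N$. On reversible chains, the dependence on $T^2$ is sharp up to logarithms and a small additive error.

**Theorem 6.** *Let $H\ge2$ and $1\le n\le\sqrt{H/N}$. There is a linear scheme with $T=O(n\log^2H)$ sweeps such that, on every reversible problem,*
$$\|\hat V-V_Z\|\le\frac{\sqrt{37}\,H}{Nn}\max_{0\le g\le\gamma}\|\Pi^\perp(I-gP)^{-1}r\|+\frac{\|r\|}H .$$

## 6. Examples

### 6.1 A two-state MDP

The states are $\pm1$, and each next state is drawn uniformly. Let $\chi(s)=s$. For a parameter $p\in(0,1)$, the single feature is
$$\phi=\sqrt p+\sqrt{1-p}\,\chi .$$
With reward $r=\chi$, every value function equals $\chi$, so $W_z=0$ for all $z\ge1$. However, head $0$ fits a multiple of $\phi$, which has a positive mean. The longer heads treat that mean as a recurring reward and accumulate it. With $H_z=2^z$ and $\lambda_z=1$, Lemma 2 gives
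$$\hat V_Z=\sqrt{1-p}\,(1+p)^Z\phi .$$

Now change the reward to $\sqrt{1-p}\,\chi+\sqrt p/H$, so that $V_Z=\phi$. Plain TD($\lambda$) has fixed point $V_Z$ for every $\lambda\in[0,1]$. The separated method has fixed point $(1+p)^Z(1-\gamma p)V_Z$. For $H=1024$ and $p=0.9$, this is about $62\,V_Z$.

### 6.2 Tuning the traces

The table evaluates Theorems 1 and 2 using (4). Its last two rows use doubling horizons $H_z=2^zH_0$.

| Schedule | $N$ | $D$ | $A^2$, up to universal constants |
|---|---|---|---|
| Plain TD($\lambda$) with trace length $K$ | $K$ | $H/K$ | $H/K$ |
| Common $\lambda_z=\lambda$, with $H_0=1$ | $1$ | $(1-\lambda)H+\lambda(1+Z/2)$ | $H^2/D$ |
| Capped: $K_z=\min(H_z,K)$, with $K=2^jH_0\le H$ | $H_0$ | $H/K+j/2$ | $H^2/(H_0^2D)$ |

In the second row, the choice $\lambda=1$ makes every $a_z$ zero, so the tabular iteration is exact after $Z+1$ sweeps. Its approximation factor has order $H/\sqrt{\log H}$, while plain TD(1) has factor $1$.

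In the third row, suppose $j\le H/K$. Capping $\lambda_z$ at one then divides $N$ by $K/H_0$ and leaves the order of $D$ unchanged. It multiplies $A$ by $\Theta(K/H_0)$.

## 7. Discussion

For monotone TD($\lambda,\Delta$) with on-policy linear features, separating time-scales exchanges speed for worst-case accuracy at a fixed rate. We close with the scope of this conclusion.

**The shortest horizon:** Since $N=K_0\le H_0$, a fast monotone TD($\lambda,\Delta$) schedule can have a small $A$ only if its shortest horizon is long. Adding intermediate heads cannot compensate.

**A bias feature:** Adding the constant function to $F$ does not remove the bounds of Theorem 1. Take two copies of the two-state MDP, and negate $r$ and $\phi$ on the second copy. By symmetry the constant gets weight zero, and the error ratio is unchanged. Letting the copies communicate with a small probability makes the chain ergodic and, by continuity, changes the ratio arbitrarily little.

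**Limitations:** The learning time counts exact sweeps, and $N$ and $v$ account only for reward noise. We make no claim about sample complexity or about the Atari results of Romoff et al. Theorem 5 needs its restriction on how rewards are read, since Monte Carlo regression on full returns has factor $1$ after one sweep.

**Open cases:** We have not determined $A$ for non-monotone schedules or for arbitrary multi-step schedules. We also do not know whether signed schemes can approach Theorem 5 on non-reversible chains.

**Conclusion:** In the linear setting, unequal traces change the solution that TD($\Delta$) converges to. For monotone TD($\lambda,\Delta$), the worst-case size of that change can be read from the schedule before training.

## A. Proofs

### A.1 One generating function for speed and error

Let $n_z=\rho_z(1)\ge0$, so that $N=\sum_zn_z$. Define
$$f_z(p)=\frac{1-b_zp}{1-a_zp}=1+\frac{(a_z-b_z)p}{1-a_zp},\qquad B(p)=\prod_{z=0}^Zf_z(p).$$
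Define $\Phi_z$ by $\Phi_{-1}=0$ and
$$(1-a_zp)\,\Phi_z(p)=n_z+(1-b_zp)\,\Phi_{z-1}(p).\tag{6}$$
By (2), these functions have nonnegative Taylor coefficients and radius of convergence greater than one. For any nonzero series $R$ of this kind, Jensen's inequality gives
$$R(p)\ge R(1)\,p^{R'(1)/R(1)},\qquad0<p\le1.\tag{7}$$
We also use $(1-1/x)^{x-1}\ge1/e$ for $x>1$.

**Lemma 1.** *We have $\Phi_z(1)=H_z$ and $D=1+\Phi_Z'(1)/H$. For TD($\lambda,\Delta$), (4) holds.*

*Proof.* A tabular sweep sends $W_z-\hat W_z$ to
$$a_zQ_z(W_z-\hat W_z)+(a_z-b_z)Q_z\sum_{y<z}(W_y-\hat W_y).$$
The coefficients are nonnegative and $Q_z$ is stochastic. If $\|r\|_\infty\le1$, the initial errors satisfy $\|W_z\|_\infty\le H_z-H_{z-1}$. By induction, each head's error is bounded in sup norm by its error on the one-state problem with $r=1$. All errors on that problem are nonnegative, so it attains the supremum defining $D$.

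On that problem,
$$\hat V_{z,t+1}-\hat V_{z-1,t+1}=n_z+a_z\hat V_{z,t}-b_z\hat V_{z-1,t}.$$
Taking differences in $t$ shows that $\sum_{t\ge0}(\hat V_{z,t+1}-\hat V_{z,t})p^t$ satisfies (6), and so equals $\Phi_z(p)$. Hence $\Phi_z(1)=H_z$ and $\sum_t(H-\hat V_{Z,t})=\Phi_Z(1)+\Phi_Z'(1)$.

For TD($\lambda,\Delta$), we have $N=n_0=K_0$ and $\Phi_Z=K_0B$. Logarithmic differentiation gives
$$D=\frac1{1-a_0}+\sum_{z\ge1}\Big(\frac1{1-a_z}-\frac1{1-b_z}\Big),$$
which is (4). ∎

**Lemma 2.** *On the MDP of Section 6.1, reward $\chi$ gives $\hat V_Z=\sqrt{1-p}\,B(p)\phi$, and reward $1$ gives $\hat V_Z=\sqrt p\,\Phi_Z(p)\phi$. In particular,*
$$A^2\ge\max\{1,\ (1-p)B(p)^2\},\qquad0<p<1.\tag{8}$$

*Proof.* Here $Q_z=P$, $P\chi=0$, $\|\phi\|=1$ and $\langle\phi,P\phi\rangle=p$. Writing $\hat V_z=\theta_z\phi$, the equation $\hat W_z=\Pi G_z$ becomes
$$(1-a_zp)\theta_z=\langle\phi,\rho_z(P)r\rangle+(1-b_zp)\theta_{z-1}.$$
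For $r=\chi$, the inner product is $\sqrt{1-p}$ when $z=0$ and zero otherwise. For $r=1$, it is $\sqrt p\,n_z$. This proves both formulas.

For $r=\chi$, every $V_z$ equals $\chi$ and $\varepsilon=\sqrt p$. The function $\theta\phi-\chi$ has mean $\theta\sqrt p$. Therefore, for every real $\theta$,
$$\|\theta\phi-\chi\|\ge\max\{1,|\theta|\}\,\varepsilon.\tag{9}$$
This gives (8). ∎

### A.2 Lower bounds in terms of $N$: Theorem 1

Let $B_z(p)=(1-a_zp)^{-1}\prod_{y>z}f_y(p)$. Unrolling (6) gives $\Phi_Z=\sum_zn_zB_z$. By (2),
$$\frac{B(p)}{B_z(p)}=\prod_{y=1}^z\frac{1-b_yp}{1-a_{y-1}p}\ge1.$$
Together with (7) and Lemma 1, this yields
$$NB(p)\ge\Phi_Z(p)\ge Hp^{D-1}.\tag{10}$$
Take $p=1-1/(2D)$. Then $p^{2D-2}\ge1/e$, and (8) proves the first bound.

For the second bound, set $\bar a_z=1-(n_0+\dots+n_z)/H_z$. Equation (6) at $p=1$ reads
$$n_z=(1-a_z)H_z-(1-b_z)H_{z-1}.\tag{11}$$
Hence $\bar a_0=a_0$. For $z\ge1$, (11) and $n_z\ge0$ give
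$$\bar a_z=a_z+(\bar a_{z-1}-b_z)\frac{H_{z-1}}{H_z},\qquad f_z(p)\le f_z(1)\le\frac{H_z}{H_{z-1}}.$$
By induction and (2), $\bar a_{z-1}\ge a_{z-1}\ge b_z$. It follows that
$$\frac{1-\bar a_{z-1}p}{f_z(p)}=1-a_zp-\frac{p(\bar a_{z-1}-b_z)}{f_z(p)}\le1-\bar a_zp.\tag{12}$$
Starting from $1/f_0(p)=1-\bar a_0p$, we obtain $B(p)\ge1/(1-\bar a_Zp)$, where $\bar a_Z=1-N/H$.

If $N=H$, the second bound follows from $A\ge1$. Otherwise take $p=\bar a_Z$. Then $1-\bar a_Zp\le2N/H$, and (8) gives $A^2\ge H/(4N)$. ∎

### A.3 Lower bound in terms of $v$: Theorem 1

For TD($\lambda,\Delta$), we have $v=1/(1-\beta_0^2)\ge N/2$, so the first bound suffices.

For a multi-step schedule, put $H_*=712v$. If $H\le2H_*$, the claim follows from $A,D\ge1$. Assume $H>2H_*$.

If no head has horizon $H_*$, insert one and give it the backup length of the next longer head. By telescoping, this changes none of $w$, $B$ and $\Phi_Z$. Thus (8) and the formula for $D$ still describe the original schedule. Let $H_y=H_*$ and $\Gamma=\prod_{z>y}f_z$.

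For $z>y$ and $g\in(\gamma_{z-1},\gamma_z]$, write $k=k(g)=k_z$ and $h=1/(1-g)$. Suppose $h\le H/2$, and let $j=\min(k-1,\lfloor h\rfloor)$. For $1\le i\le j$, monotonicity gives
$$w_i\ge\gamma^i-g^i\ge i\,g^{i-1}(\gamma-g)\ge\frac i{2eh}.$$
Thus $v\ge j^3/(12e^2h^2)\ge j^3/(89h^2)$, and so $j/h\le\frac12(H_*/h)^{1/3}$. In particular $j<\lfloor h\rfloor$, which forces $j=k-1$.

Using $1-g^k\le k(1-g)$ and $g^{k-1}\ge1-(k-1)/h$, we get
$$\log\Gamma(1)=\int_{\gamma_y}^{\gamma}\frac{kg^{k-1}}{1-g^k}\,dg\ \ge\int_{H_*}^{H/2}\Big(1-\tfrac12(H_*/h)^{1/3}\Big)\frac{dh}h\ \ge\ \log\frac H{2H_*}-\frac32 .$$
Hence $\Gamma(1)\ge H/(9H_*)$.

By (6), $\Phi_Z-\Gamma\Phi_y$ has nonnegative coefficients. Lemma 1 then gives $(D-1)H\ge\Gamma'(1)H_*$, so $\Gamma'(1)/\Gamma(1)\le9(D-1)$. Since every $f_z(p)\ge1$, (7) yields
$$B(p)\ge\Gamma(p)\ge\frac H{9H_*}\,p^{9(D-1)}.$$
Taking $p=1-1/(18D)$ in (8) gives $A^2D\ge\frac1{18e}\big(\frac H{9H_*}\big)^2$. ∎

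### A.4 Matching upper bound for TD($\lambda,\Delta$): Theorem 2

Let $P^*$ be the adjoint of $P$, and define
$$J=\frac{I+P^*}2,\qquad L=\frac{I-P^*}2,\qquad M_t=J+tL.$$
Put $h_z=2H_z-1$ and $\kappa_z=2K_z-1$. Then $1\le\kappa_z\le h_z$, and
$$I-\gamma_zP^*=\frac{M_{h_z}}{H_z},\qquad I-\beta_zP^*=\frac{M_{\kappa_z}}{K_z}.$$
We have $J+L=I$ and $\langle Jx,Lx\rangle=\frac14(\|x\|^2-\|P^*x\|^2)\ge0$. Consequently, for $0<\kappa\le h$, the map $M_h$ is invertible and
$$\|M_hx\|\ge h\|Lx\|,\qquad\langle M_hx,M_\kappa x\rangle\ge\frac\kappa h\|M_hx\|^2.\tag{13}$$
The second inequality uses $M_\kappa=\frac\kappa hM_h+(1-\frac\kappa h)J$.

**Step 1: the adjoint problem.** Let $X_z=M_{\kappa_z}^{-1}F$. The map $\Pi M_{h_z}:X_z\to F$ is injective. Indeed, if it kills $\xi$, then $\langle M_{h_z}\xi,M_{\kappa_z}\xi\rangle=0$, and (13) gives $\xi=0$. By dimension, the map is bijective.

Fix $\omega\in F$ with $\|\omega\|\le1$. Define $\xi_z\in X_z$ from the top down by
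$$\Pi M_{h_Z}\xi_Z=\omega,\qquad\Pi M_{h_z}\xi_z=\Pi M_{h_z}\xi_{z+1}\quad(z<Z).\tag{14}$$
Then the vectors
$$\eta_Z=M_{h_Z}\xi_Z-\omega,\qquad\eta_z=M_{h_z}(\xi_z-\xi_{z+1})\quad(z<Z)$$
are orthogonal to $F$.

We have $I-a_zQ_z=(I-\beta_zP)^{-1}(I-\gamma_zP)$. For $z\ge1$, the same identity holds with $b_z,\gamma_{z-1}$ in place of $a_z,\gamma_z$. Pairing (3) with $(I-\beta_zP^*)\xi_z\in F$ gives
$$\frac{\langle M_{h_z}\xi_z,u_z\rangle}{H_z}=\frac{\langle M_{h_{z-1}}\xi_z,u_{z-1}\rangle}{H_{z-1}},$$
where the right side is read as zero when $z=0$. Summing over $z$ gives $\langle\omega,u_Z\rangle=-H\sum_z\langle\eta_z,u_z\rangle/H_z$. Since $\|\Pi^\perp u_z\|\le\varepsilon$ and $h_z\le2H_z$,
$$|\langle\omega,u_Z\rangle|\le2H\varepsilon\sum_{z=0}^Z\frac{\|\eta_z\|}{h_z}.\tag{15}$$
We will also use the fact that $M_{\kappa_z}\xi_z\in F$ implies, for every real $t$,
$$\Pi^\perp M_t\xi_z=(t-\kappa_z)\,\Pi^\perp L\xi_z.\tag{16}$$

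**Step 2: a monotone quantity.** Let $m_z=\kappa_z\|L\xi_z\|$. Fix $z<Z$ and put $d=\xi_z-\xi_{z+1}$. The vector
$$M_{\kappa_z}\xi_z-M_{\kappa_{z+1}}\xi_{z+1}=M_{\kappa_z}d-(\kappa_{z+1}-\kappa_z)L\xi_{z+1}$$
lies in $F$, so it is orthogonal to $\eta_z=M_{h_z}d$. By (13) and Cauchy–Schwarz,
$$\frac{\kappa_z}{h_z}\|\eta_z\|^2\le(\kappa_{z+1}-\kappa_z)\,\|\eta_z\|\,\|L\xi_{z+1}\|.$$
Using (13) once more,
$$\|Ld\|\le\frac{\|\eta_z\|}{h_z}\le\Big(\frac1{\kappa_z}-\frac1{\kappa_{z+1}}\Big)m_{z+1}.\tag{17}$$
It follows that $m_z\le\kappa_z(\|L\xi_{z+1}\|+\|Ld\|)\le m_{z+1}$.

**Step 3: an energy bound.** By (16) with $t=0$,
$$\langle\Pi J\xi_y,\Pi L\xi_y\rangle=\langle J\xi_y,L\xi_y\rangle+\kappa_y\|\Pi^\perp L\xi_y\|^2\ge\kappa_y\|\Pi^\perp L\xi_y\|^2.$$
For $0\le t\le h_y$, we expand the squares and use $h_y+t\ge\kappa_y$ to get
$$\|\Pi M_{h_y}\xi_y\|^2-\|\Pi M_t\xi_y\|^2\ge(h_y-t)\Big[(h_y+t)\|\Pi L\xi_y\|^2+2\kappa_y\|\Pi^\perp L\xi_y\|^2\Big]\ge\frac{h_y-t}{\kappa_y}\,m_y^2 .$$
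Sum this over $y\ge z$, taking $t=0$ for $y=z$ and $t=h_{y-1}$ for $y>z$. By (14), the left sides telescope to at most $\|\omega\|^2\le1$. Since $m_y\ge m_z$ for $y\ge z$,
$$m_z^2E_z\le1,\qquad\text{where}\quad E_z=\frac{h_z}{\kappa_z}+\sum_{y>z}\frac{h_y-h_{y-1}}{\kappa_y}.\tag{18}$$

Set $E_{Z+1}=0$ and $1/\kappa_{Z+1}=0$. Then
$$E_z-E_{z+1}=h_z\Big(\frac1{\kappa_z}-\frac1{\kappa_{z+1}}\Big)\quad(z\le Z),\qquad E_z\ge\frac{\kappa_0E_0}{\kappa_z}\quad(z\le Z+1).\tag{19}$$
The inequality holds because the terms of $E_0$ with index at most $z$ sum to at most $h_z/\kappa_0$.

**Step 4: summing the residuals.** We claim that
$$\|\eta_z\|\le3\big(\sqrt{E_z}-\sqrt{E_{z+1}}\big).\tag{20}$$
For $z=Z$, (16) and (18) give $\|\eta_Z\|\le E_Zm_Z\le\sqrt{E_Z}$.

For $z<Z$, we have two bounds. First, (17), (18) and (19) give
$$\|\eta_z\|\le\frac{E_z-E_{z+1}}{\sqrt{E_{z+1}}}.$$
Second, apply (16) to both terms of $\eta_z=\Pi^\perp\eta_z$. Since $|h_z-\kappa_{z+1}|\le h_{z+1}$,
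$$\|\eta_z\|\le\frac{h_z}{\kappa_z}m_z+\frac{h_{z+1}}{\kappa_{z+1}}m_{z+1}\le\sqrt{E_z}+\sqrt{E_{z+1}}.$$
The first bound implies (20) when $\sqrt{E_z}\le2\sqrt{E_{z+1}}$, and the second implies it otherwise.

Combining (19) and (20),
$$\sum_z\frac{\|\eta_z\|}{h_z}\le3\sum_z\frac{\kappa_z^{-1}-\kappa_{z+1}^{-1}}{\sqrt{E_z}+\sqrt{E_{z+1}}}\le\frac3{\sqrt{\kappa_0E_0}}\sum_z\big(\kappa_z^{-1/2}-\kappa_{z+1}^{-1/2}\big)=\frac3{\kappa_0\sqrt{E_0}}.$$
Now $\kappa_0\ge K_0=N$. Comparing (18) with (4) term by term gives $E_0\ge D$, where the first term uses $H_0\ge K_0$. Maximizing (15) over $\omega$ therefore yields $\|\Pi u_Z\|\le6H\varepsilon/(N\sqrt D)$.

Finally, $\|u_Z\|^2\le\|\Pi u_Z\|^2+\varepsilon^2$, and (4) gives $D\le H/N\le(H/N)^2$. Hence $A^2D\le37(H/N)^2$. ∎

### A.5 The doubling schedule: Theorem 3

Here $a_z=(1-2^{-z})^{2^z}=e^{-1}+O(2^{-z})$ with $a_z\le e^{-1}$, and $b_z=a_{z-1}^2$ for $z\ge1$. Thus $f_z(1)=(1+1/e)\exp(O(2^{-z}))$. Uniformly in $0\le z\le Z$,
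$$\prod_{y=z+1}^Zf_y(1)=\Theta\big((1+1/e)^{Z-z}\big).\tag{21}$$
By (11), $N\ge n_Z\ge(\frac12-\frac1e)H\ge H/8$.

**Upper bound.** Let $C_z$ be the restriction of $\Pi Q_z$ to $F$. Equation (3) reads
$$(I-a_zC_z)\Pi u_z=(I-b_zC_z)\Pi u_{z-1}+\Pi Q_z\Pi^\perp(a_zu_z-b_zu_{z-1}).$$
The operator
$$(I-a_zC_z)^{-1}(I-b_zC_z)=I+(a_z-b_z)(I-a_zC_z)^{-1}C_z$$
has norm at most $f_z(1)$. Also $(a_z+b_z)/(1-a_z)<1$. Hence
$$\|\Pi u_z\|\le f_z(1)\|\Pi u_{z-1}\|+\varepsilon.$$
Unrolling this and applying (21) gives $\|u_Z\|=O((1+1/e)^Z)\,\varepsilon$.

**Lower bound.** Take the deterministic ring $0\to1\to2\to3\to0$ with $r=(1,0,-1,0)$. Let $F$ be spanned by the indicator of state $0$. Since $P^2r=-r$,
$$V_z=\frac{r+\gamma_zPr}{1+\gamma_z^2},\qquad0<\varepsilon\le1.$$
For $z=0$, (3) gives $u_0(0)=0$. For $z=1$, we have $a_1=1/4$ and $b_1=0$, so
$$u_1(0)=\tfrac14u_1(2)=-\tfrac14V_1(2)=\tfrac15 .$$
For $z\ge2$, we have $Q_z=I$, so $u_z(0)=f_z(1)u_{z-1}(0)$. By (21), $\|u_Z\|\ge|u_Z(0)|/2=\Omega((1+1/e)^Z)$. Since $Z=\log_2H$, the theorem follows. ∎

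### A.6 The realizable case: Theorem 4

Use the two-state MDP with $p=1-1/(2D)$ and $r=\sqrt{1-p}\,\chi+\sqrt p/H$. Then $V_Z=\phi$. By Lemma 2 and linearity, $\hat V_Z=\theta\phi$ with
$$\theta=(1-p)B(p)+\frac{p\,\Phi_Z(p)}H.$$
Since $p^{D-1}\ge e^{-1/2}>1/2$, (10) gives $\theta\ge H/(4ND)=S/4$.

For TD($\lambda,\Delta$), we have $\Phi_Z=NB$, so $\theta=B(p)(1-\bar a_Zp)$. Suppose $K_z>K_0$ for some $z$. Then $\bar a_{z-1}-b_z=(K_z-K_0)/H_{z-1}>0$ and $f_z(p)<f_z(1)$. Inequality (12) is therefore strict at that $z$, and $\theta>1$. ∎

### A.7 Lower bound for linear schemes: Theorem 5

On the two-state MDP with $r=\chi$,
$$\Pi(I-\beta P)^{-1}r=\sqrt{1-p}\,\phi,\qquad\Pi\psi(P)\phi=\big[\psi(0)+p(\psi(1)-\psi(0))\big]\phi.$$
By induction on sweeps, the output is $\sqrt{1-p}\,q(p)\phi$ for a polynomial $q$ of degree at most $T-1$. By (9), the ratio of error to misspecification is at least $\sqrt{1-p}\,|q(p)|$.

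On the one-state problem, the reward term equals $N$ and each $\psi$ acts as $\psi(1)$. The output there is $Nq(1)$, so $q(1)\ge H/(2N)$.

Bernstein's inequality (Borwein and Erdélyi, 1995) implies that a real polynomial $R$ of degree at most $m$ satisfies $|R'(0)|\le m\max_{[-1,1]}|R|$. Applying it to $R(x)=x\,q(1-x^2)$ gives
$$\sup_{0<p<1}\sqrt{1-p}\,|q(p)|\ge\frac{q(1)}{2T-1}>\frac H{4NT}.$$

If the scheme is nonnegative, then $q$ has nonnegative coefficients, so $q(p)\ge q(1)p^{T-1}$. Taking $p=1-1/(2T)$ gives
$$(1-p)q(p)^2\ge\frac{q(1)^2}{2eT}\ge\frac{(H/N)^2}{8eT}.\qquad∎$$

### A.8 Acceleration on reversible chains: Theorem 6

Choose $Z\ge0$ so that $H_0=2^{-Z}H$ lies in $[Nn^2,2Nn^2)$. Set $H_z=2^zH_0$ and $K_z=2^zN$. This TD($\lambda,\Delta$) schedule is monotone, with $\beta_0=\beta$ and $D\ge n^2$. By Theorem 2, its fixed point has error at most $\sqrt{37}\,H\varepsilon/(Nn)$. It remains to approximate that fixed point within $\|r\|/H$.

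Every $a_z$ equals $a=1-N/H_0$, and $a-b_z=1-a$ for $z\ge1$. With $C_z=\Pi Q_z|_F$, the fixed point satisfies
$$\hat V_0=(I-aC_0)^{-1}\Pi(I-\beta P)^{-1}r,\qquad\hat V_z=\big[I+(1-a)(I-aC_z)^{-1}C_z\big]\hat V_{z-1}.$$
The first map has norm at most $H_0$, and each later map has norm at most $2$.

By reversibility, $I-aC_z$ is self-adjoint. Its spectrum lies in $[1-a,2]\subset[1/(2n^2),2]$. For $\delta\le1/2$, Chebyshev iteration (Saad, 2003) provides a polynomial $R$ of degree $O(n\log(1/\delta))$ with $|1-xR(x)|\le\delta$ on this interval. Thus
$$\|R(I-aC_z)-(I-aC_z)^{-1}\|\le\frac\delta{1-a}.$$

Replace each $(I-aC_z)^{-1}$ by $R(I-aC_z)$. This perturbs the first map by at most $\delta H_0$ and each later map by at most $\delta$. The output changes by at most $H\big((1+\delta)^{Z+1}-1\big)\|r\|$, which is at most $\|r\|/H$ when $\delta=1/(2(Z+1)H^2)$.

Each application of $C_z$ takes one sweep. The result is a linear scheme with $O\big((Z+1)\,n\log(1/\delta)\big)=O(n\log^2H)$ sweeps. ∎
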